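# THE PRICE OF LEARNING THE OPTIMAL SAMPLING LAW IN CONSTRAINED SIMULATION OPTIMIZATION ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Among $r$ independent systems with stochastic constraints, the static allocation that maximizes the decay rate of the probability of false selection depends on the unknown means. We determine what it costs not to know them. For output from known exponential families, one procedure attains the optimal rate on every instance, using the asymptotically smallest possible multiple of the budget in expectation. Under a hard budget, with "no system is feasible" an admissible answer, the largest fraction of the optimal rate that can be guaranteed is exactly $1/r$. For independent normal outputs with known variances common to all systems, and at most $k<r$ infeasible systems that match or beat the optimal objective value, the reciprocal of this fraction is $k+\log(r-k)$ up to an absolute additive constant.

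## 1 INTRODUCTION

Constrained simulation optimization on a finite set asks for the best feasible system when both the objective and the constraints must be estimated. Hunter and Pasupathy (2010), extending Glynn and Juneja (2004), found the rate at which the probability of false selection decays under a static allocation, and they maximized it over allocations. We write $z^*$ for the maximum. Hunter and Pasupathy (2013) treated several constraints, and Pasupathy et al. (2014) allowed dependence among the outputs of a system.

The maximizing allocation depends on the means being estimated. Hunter and Pasupathy (2013) estimate it consistently, but convergence of the allocation does not deliver the rate $z^*$. It may not even deliver exponential decay (Li and Wan 2026). Table 1 locates the resulting gap.

Table 1: Work on the optimal static rate and on its attainability.

| Means | Objective only | Objective and constraints |
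|---|---|---|
| Known when allocating | Glynn and Juneja (2004) | Hunter and Pasupathy (2010, 2013) |
| Unknown | Degenne (2023), Goldberger (2026) | This paper |

Without constraints, no fixed-budget procedure attains $z^*$ on all instances with three or more systems (Goldberger 2026). For normal output with a common variance, the unavoidable loss is a factor of order $\log r$ (Audibert, Bubeck, and Munos 2010; Degenne 2023; see also Carpentier and Locatelli 2016). With constraints, Faizal and Nair (2022) and Mukherjee and Moharir (2026) bound the error of elimination rules through gap-based hardness measures. We know of no earlier determination of the loss relative to $z^*$.

We prove three results.

1. For known exponential families, a single procedure matches, on every instance, the error exponent of the optimal static allocation of $m$ replicates. Its expected budget is $(\kappa+o(1))m$, where $\kappa\le r$ depends on the instance. No procedure with this guarantee has a smaller constant on any instance (Theorem 1).
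2. For the same families and a hard budget, the worst-case loss is exactly a factor $r$ when instances with no feasible system are included (Theorem 3). For normal output, a single constraint therefore raises the loss from logarithmic to linear.
3. For independent normal outputs with known common variances, the linear loss is due to the infeasible systems with better objective values. If there are at most $k<r$ of them, the loss lies between $k+\log(r-k)-3$ and $k+\log(r-k)+42$. The upper bound comes from a new sampling law (Theorems 2 and 3).

### 1.1 Problem Statement

System $i\in\{1,\dots,r\}$, $r\ge2$, has unknown mean $\mu_i=(h_i,g_i)\in\mathbb R\times\mathbb R^s$, $s\ge1$. Given $\gamma\in\mathbb R^s$, we seek

$$\arg\min_i\ h_i\quad\text{s.t.}\quad g_i\ge\gamma,$$

where vector inequalities hold in every coordinate. The answer is $0$ if no system is feasible.

A procedure samples systems sequentially, possibly with randomization, and then returns an answer. It takes $N_i$ replicates from system $i$ and $N$ in total. False selection (FS) is the event that its answer is wrong.

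### 1.2 Organization

Section 2 gives the assumptions and defines $z^*$. Section 3 finds the smallest expected budget that attains it. Section 4 treats hard budgets, and Section 5 concludes.

## 2 PRELIMINARIES

**Assumption 1.** *All replicates are independent. Those of system $i$ have law $e^{\theta\cdot x-\Lambda_i(\theta)}F_i(dx)$. Here $F_i$ is a known law on $\mathbb R^{1+s}$ not supported on a hyperplane, $\Lambda_i$ is its log-moment generating function, and the unknown $\theta$ lies in the interior $\Theta_i$ of $\{\Lambda_i<\infty\}$.*

The possible means of system $i$ form the open set $M_i=\nabla\Lambda_i(\Theta_i)$. Let $\theta_i(x)$ be the parameter with mean $x$, and let $I_i(\,\cdot\,;\mu_i)$ be the Cramér rate function under mean $\mu_i$. For $x\in M_i$, $I_i(x;\mu_i)$ is the relative entropy of the law with mean $x$ with respect to the law with mean $\mu_i$.

**Assumption 2.** *For some $h_0$, the point $(h_0,\gamma)$ belongs to every $M_i$.*

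Both assumptions hold throughout. They are satisfied by the exponential tilts of any output laws with i.i.d. replicates that meet the assumptions of Hunter and Pasupathy (2010). Some results also use the following.

**Assumption 3.** *The outputs are normal, with a known diagonal covariance matrix that is the same for all systems.*

Under Assumption 3 we rescale so that this matrix is the identity. Then $I_i(x;\mu_i)=|x-\mu_i|^2/2$.

For $a\ge1$, let $O_a$ be the set of arrays of means in which $g_a>\gamma$ and every other system is infeasible or has a larger objective value. Let $O_0$ be the set of arrays with no feasible system. These sets are open and disjoint. The complement of $O_a$, $a\ge 1$, is the union of the sets $\{g_{al}\le\gamma_l\}$, $l\le s$, and $\{g_i\ge\gamma,\ h_i\le h_a\}$, $i\ne a$. The complement of $O_0$ is the union of the sets $\{g_i\ge\gamma\}$. In either case there are at most $r+s-1$ closed convex pieces.

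An *instance* is a point $\mu\in\prod_iM_i$ that lies in some $O_a$, and we write $a(\mu)$ for that $a$. We use the following notation.

- $\mathcal P$ is the set of instances, and $\mathcal A(\mu)=\{\nu\in\mathcal P:a(\nu)\ne a(\mu)\}$.
- $h^*$ is the optimal objective value, with $h^*=\infty$ if $a(\mu)=0$.
- $\mathcal S_b$ is the set of infeasible systems with $h_i\le h^*$.
- $\mathcal P_k$ is the set of instances with $|\mathcal S_b|\le k$, so that $\mathcal P_r=\mathcal P$.

For positive proportions $\alpha_i$ summing to one, put

$$z(\alpha,\mu)=\inf_{y\notin O_{a(\mu)}}\sum_i\alpha_iI_i(y_i;\mu_i),\qquad z^*(\mu)=\sup_\alpha z(\alpha,\mu)>0 .$$

By Cramér's theorem, $z(\alpha,\mu)$ is the decay rate of $P\{FS\}$ when we allocate by $\alpha$ and solve the problem with sample means. For one constraint independent of the objective, it is the expression in Theorem 1 of Hunter and Pasupathy (2010). Their Theorem 2 concerns its maximization.

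Since $\alpha_i\le1$,

$$\sum_iI_i(y_i;\mu_i)\ge z^*(\mu)\qquad\text{for all }y\notin O_{a(\mu)}.\tag{1}$$

Chernoff's bound for closed convex sets (Dembo and Zeitouni 1998) now shows that, with $m$ replicates of every system, the sample-mean solution satisfies

$$P_\mu\{FS\}\le(r+s-1)e^{-mz^*(\mu)}.\tag{2}$$

For procedures indexed by $m$, the *rate* at $\mu$ is $\liminf_m-m^{-1}\log P_\mu\{FS\}$. The instance is held fixed in this limit.

## 3 SMALLEST BUDGET THAT ATTAINS THE OPTIMAL RATE

By (2), a budget of $rm$ attains the rate $z^*$ everywhere. We show that the smallest multiple that suffices at $\mu$ is

$$\kappa(\mu)=\min\Big\{\sum_it_i:\ t\ge0,\ \ \sum_it_iI_i(\mu_i;\nu_i)\ge z^*(\nu)\ \text{ for all }\nu\in\mathcal A(\mu)\Big\}.\tag{3}$$

By (1), $t=(1,\dots,1)$ is feasible, so $\kappa\le r$. Constraints of this form appear in the fixed-budget lower bounds of Komiyama, Tsuchiya, and Honda (2022) and Degenne (2023). They come from a standard change of measure.

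**Lemma 1.** *Let $\lambda\in\mathcal P$. Suppose that $P_\lambda\{FS\}\to0$ and that, along a subsequence, $E_\lambda N_i/m\to t_i<\infty$ for all $i$. Then the rate at each $\nu\in\mathcal A(\lambda)$ is at most $\sum_it_iI_i(\lambda_i;\nu_i)$.*

*Proof.* For any event determined at stopping, $\sum_iE_\lambda[N_i]I_i(\lambda_i;\nu_i)$ is at least the binary relative entropy between its probabilities under $\lambda$ and $\nu$ (Kaufmann, Cappé, and Garivier 2016, Lemma 1). For the event that $a(\lambda)$ is returned, this gives

$$\sum_iE_\lambda[N_i]I_i(\lambda_i;\nu_i)\ge(1-P_\lambda\{FS\})\log\frac1{P_\nu\{FS\}}-\log2 .$$

Divide by $m$ and pass to the limit. ∎

The next lemma controls all alternatives at once, including distant ones. Write $T(x,\nu)=\sum_iI_i(x_i;\nu_i)$ and $\theta(x)=(\theta_i(x_i))_{i\le r}$.

**Lemma 2.** *Each $\mu\in\mathcal P$ has a neighborhood $U\subset\mathcal P\cap O_{a(\mu)}$ and a constant $C$ such that*

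$$1+|\theta(x)-\theta(\nu)|\le C\,T(x,\nu)\qquad\text{for all }x\in U,\ \nu\in\mathcal A(\mu).$$

*Proof.* Choose $\delta>0$ so that the closed ball of radius $2\delta$ about $\theta(\mu)$ lies in $\prod_i\Theta_i$ and corresponds to means in $O_{a(\mu)}$. On this ball, the eigenvalues of the Hessian of $\sum_i\Lambda_i$ are at least some $c>0$. Let $U=\{x:|\theta(x)-\theta(\mu)|<\delta\}$.

As a function of $\theta(\nu)$, $T(x,\nu)$ is convex, has that Hessian, and attains its minimum $0$ at $\theta(x)$. Hence $T(x,\nu)\ge(c\delta/2)|\theta(x)-\theta(\nu)|$ whenever $|\theta(x)-\theta(\nu)|\ge\delta$. This last condition holds for all $x\in U$ and $\nu\in\mathcal A(\mu)$. ∎

Our first procedure estimates and then verifies, as in Chernoff (1959) and Kiefer and Sacks (1963). Its threshold varies with the alternative being rejected.

**Procedure 1.**

1. Take $\lceil\sqrt m\rceil$ replicates of each system, with sample means $x$. If $x\notin\mathcal P$, go to Step 3.
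2. Let $n^0$ be a nonnegative integer vector of least sum such that $\sum_in^0_iI_i(x_i;\nu_i)\ge mz^*(\nu)$ for all $\nu\in\mathcal A(x)$. Take $n_i=n_i^0+\lceil m^{7/8}\rceil$ new replicates of system $i$. Let $\ell(\nu)$ be their log-likelihood ratio for $x$ against $\nu$. If $\ell(\nu)\ge mz^*(\nu)$ for all $\nu\in\mathcal A(x)$, stop and return $a(x)$.
3. Take $m$ new replicates of each system and return their sample-mean solution.

**Theorem 1.** *Under Assumptions 1 and 2, Procedure 1 satisfies, for every $\mu\in\mathcal P$,*

$$P_\mu\{FS\}\le(r+s)e^{-mz^*(\mu)}\ \text{ for all }m,\qquad\lim_{m\to\infty}\frac{E_\mu N}{m}=\kappa(\mu).$$

*Conversely, every procedure with rate at least $z^*$ throughout $\mathcal P$ has $\liminf_mE_\mu N/m\ge\kappa(\mu)$ for every $\mu\in\mathcal P$.*

*Proof.* For the converse, we may suppose the lower limit is finite. Choose a subsequence that attains it and along which $E_\mu N_i/m\to t_i$. By Lemma 1, $t$ is feasible in (3).

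Next consider the error of Procedure 1. A wrong answer in Step 2 requires $\mu\in\mathcal A(x)$ and $\ell(\mu)\ge mz^*(\mu)$. Since $E_\mu[e^{\ell(\mu)}\mid x]=1$, this has probability at most $e^{-mz^*(\mu)}$. Step 3 is covered by (2).

It remains to bound the budget from above. We have

$$I_i(\mu_i;\nu_i)=I_i(x_i;\nu_i)+I_i(\mu_i;x_i)+(\theta_i(x_i)-\theta_i(\nu_i))\cdot(\mu_i-x_i).$$

By Lemma 2, the last two terms are $o(1)T(x,\nu)$ as $x\to\mu$, uniformly over $\nu\in\mathcal A(\mu)$. Adding $o(1)$ to each coordinate of an optimal $t$ for $\mu$ therefore makes it feasible for $x$. Thus $\sum_in_i^0\le(\kappa(\mu)+o_P(1))m$. Also, $\sum_i n_i^0\le rm$ always.

Let $y$ be the sample means in Step 2. For $x\in U$ and $\nu\in\mathcal A(x)=\mathcal A(\mu)$,

$$\begin{aligned}\ell(\nu)&=\sum_in_i\big[I_i(x_i;\nu_i)+(\theta_i(x_i)-\theta_i(\nu_i))\cdot(y_i-x_i)\big]\\&\ge mz^*(\nu)+\big[m^{7/8}-C(r+1)m|y-x|\big]T(x,\nu).\end{aligned}$$

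Chebyshev's inequality gives $|y-x|=O_P(m^{-1/4})$. So the procedure stops in Step 2 with probability tending to one. Since $N\le4rm$ always, $\limsup_mE_\mu N/m\le\kappa(\mu)$. ∎

## 4 ALLOCATION STRATEGY FOR A FIXED BUDGET

We now require $N\le n$ surely, and we measure rates per unit of $n$. Define the *price*

$$\Pi_k=\inf\{C:\text{some fixed-budget procedure has rate at least }z^*/C\text{ throughout }\mathcal P_k\}.$$

Procedure 1 cannot simply be truncated, because we have no exponential bound on the probability that it overruns. We first construct hard instances, and then a sampling law for which overruns are exponentially rare at the rate $z^*$.

### 4.1 Instances with Separated Scales

We place each system on its own scale. Related devices are used without constraints by Degenne (2023) and Khair and Komiyama (2026). With a constraint there is a further effect. Once a system in $\mathcal S_b$ becomes feasible, its objective value rules out all systems on finer scales at negligible cost. The optimal allocation for that alternative then gives it almost the whole budget.

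**Lemma 3.** *Let $0\le k\le r$ and $j=r-k$. For large $A$ there are $\lambda\in\mathcal P_k$ and alternatives $\nu^i\in\mathcal P_k\cap\mathcal A(\lambda)$, with $\nu^i$ differing from $\lambda$ only in system $i$, whose ratios $\omega_i=z^*(\nu^i)/I_i(\lambda_i;\nu^i_i)$ behave as follows when $A\to\infty$.*

*(a) For $j<i\le r$, $\liminf\omega_i\ge1$, and $\nu^i$ has $|\mathcal S_b|=r-i$.*

*(b) Under Assumption 3, for $2\le i\le j$, $\liminf\omega_i\ge(1+\sqrt{i-1})^{-2}$.*

*Proof.* Translate so that $(h_0,\gamma)=0$, and put $u_b=A^{b-r-3}$. Define $\lambda$ by

$$h_i=u_i\quad(i\le j),\qquad h_i=-u_{i+1},\ \ g_{i1}=-u_i\quad(i>j),$$

with all other constraint means equal to $u_{r+2}$. All coordinates tend to zero, so $\lambda\in\prod_iM_i$ for large $A$. Its answer is $1$ if $j\ge1$ and $0$ otherwise, and $\mathcal S_b=\{j+1,\dots,r\}$.

Let $\Sigma_i$ be the covariance of system $i$ at mean zero. As $y,w\to0$,

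$$I_i(y;w)=(\tfrac12+o(1))(y-w)^\top\Sigma_i^{-1}(y-w).$$

With convexity in $y$, this shows that the least cost of moving one coordinate by $\xi\to0$ is $(1+o(1))\xi^2/(2\sigma^2)$, where $\sigma^2$ is the corresponding diagonal entry of $\Sigma_i$. Fix $i$ and put $x=u_{i+1/2}$.

(a) Let $v$ be the unit vector of the first constraint and $\sigma^2=v^\top\Sigma_iv$. Set $\nu^i_i=\lambda_i+x\Sigma_iv/\sigma^2$, so that $I_i(\lambda_i;\nu_i^i)\sim x^2/(2\sigma^2)$.

In $\nu^i$, system $i$ is optimal, with first constraint mean $(1-o(1))x$. Systems $b>i$ have better objective values and are infeasible by at least $\sqrt A\,x$. Systems $b<i$ are worse in objective by at least $(1-o(1))\sqrt A\,x$.

To leave $O_i$, either the first constraint of system $i$ must move by $(1-o(1))x$, or some coordinate must move by $\sqrt A\,x/3$. Give system $i$ the proportion $1-\delta$ and divide the rest equally. For fixed $\delta$ and large $A$, the second possibility costs more than the first. So $\liminf\omega_i\ge1-\delta$, and $\delta>0$ is arbitrary.

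(b) Change $h_i$ to $-x$, so that $I_i(\lambda_i;\nu_i^i)\sim x^2/2$. System $i$ becomes optimal and $\mathcal S_b$ is unchanged. To leave $O_i$, either some $b<i$ must close an objective gap of at least $x$, or some coordinate must move by $\sqrt A\,x/3$.

Take $\alpha_i=(1-\delta)/(1+\sqrt{i-1})$ and $\alpha_b=\alpha_i/\sqrt{i-1}$ for $b<i$, and spread the remaining $\delta$ over all systems. The first possibility costs at least

$$\frac{x^2}{2(1/\alpha_i+1/\alpha_b)}=\frac{(1-\delta)x^2}{2(1+\sqrt{i-1})^2},$$

and the second costs more than this for large $A$. Let $\delta\to0$. ∎

### 4.2 A Sampling Law for Normal Output

Assumption 3 holds in this subsection. For a *level* $l\le\infty$, let $K_l=\{(h,g):h\le l,\ g\ge\gamma\}$. At any moment, system $i$ has $mt_i$ replicates with sample mean $y_i$, and we call it *full* if $t_i=1$. Put

$$d_i(l)=\operatorname{dist}(\mu_i,K_l),\qquad\hat d_i(l)=\operatorname{dist}(y_i,K_l).$$

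Both distances are nonincreasing and 1-Lipschitz in $l$.

The *leader* is the estimated-feasible system with the least estimated objective value $L$. If there is no such system, $L=\infty$. Ties are always broken by index.

The *trimmed sum* of a list is its sum after the two largest entries are deleted. For $l<L$, all $\hat d_i(l)$ are positive. Let $\hat Z(l)$ be the trimmed sum of the numbers $\hat d_i(l)^{-2}$, and let

$$\rho(l)=\min\{\sqrt{t_i}\,\hat d_i(l):i\text{ is not full}\}.$$

The level is *closed* if all systems are full or $\rho(l)^2\hat Z(l)\ge1$. Otherwise it is *open*.

**Procedure 2.** Use the grid of levels $m^{-1}\mathbb Z\cap[-m,m]$. Take one replicate of each system, and repeat the following.

1. If some grid level $l<L$ is open, take the lowest one. Sample once from a system that is not full and attains $\rho(l)$.
2. Otherwise, if there is a leader and it is not full, sample it once.
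3. Otherwise, stop and return the leader, or $0$ if there is none.

No full system is sampled, so $N\le rm$. Allocation proportional to $d_i(h^*)^{-2}$ is the SCORE law of Pasupathy et al. (2014), and the index $\sqrt{t_i}\,\hat d_i$ follows Locatelli, Gutzeit, and Carpentier (2016). Procedure 2 covers the SCORE allocation for every candidate value of $h^*$, from below, and shares replicates among the candidates.

Fix $\mu\in\mathcal P$, and put $\Delta_i=d_i(h^*)>0$ for $i\ne a(\mu)$. Moving system $i$ alone into $K_{h^*}$ leaves $O_{a(\mu)}$, so $z(\alpha,\mu)\le\alpha_i\Delta_i^2/2$. Consequently

$$2z^*(\mu)\sum_{i\ne a(\mu)}\Delta_i^{-2}\le1.\tag{4}$$

Fix $R>0$ with $R^2<2z^*(\mu)$. Let $y_i(n)$ be the mean of the first $n$ replicates of system $i$, and define

$$e_i=\max_{1\le n\le m}\sqrt{n/m}\,|y_i(n)-\mu_i|,\qquad\mathcal G=\Big\{\sum_ie_i^2<R^2\Big\}.$$

A union bound over the sample sizes gives

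$$P(\mathcal G^c)\le m^rP\{\chi^2_{r(1+s)}\ge mR^2\}=e^{-mR^2/2+o(m)}.\tag{5}$$

If a feasible system exists, label the optimal one as system 1, and let $l_1$ be the least grid level with $l_1\ge h_1$. By (4) and continuity, all large $m$ satisfy

$$l_1\le h_1+R,\qquad R^2\sum_{i\ne1}d_i(l_1)^{-2}\le1.\tag{6}$$

Lemmas 4 to 6 are deterministic statements on $\mathcal G$ for such $m$.

**Lemma 4.** *Let $a(\mu)=1$. If $l_1<L$ and $l_1$ is closed, then system 1 is full and $L<h_1+R$.*

*Proof.* Suppose system 1 is not full. Write $\rho=\rho(l_1)$. Since $\mu_1\in K_{l_1}$, we have $0<\rho\le e_1$.

The numbers $w_i=\rho^2/\hat d_i(l_1)^2$ have trimmed sum at least one. Let $\eta$ be the smaller of $1$ and the third largest $w_i$, and put $q_i=\min(\eta,w_i)$. The two largest $w_i$ contribute $2\eta$ to $\sum_iq_i$, and the others contribute at least one. Hence

$$S:=\sum_{i\ne1}q_i\ge1+\eta .$$

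Also $q_i\le t_i$. For a full system this holds because $\eta\le1$, and for the others because $w_i\le t_i$. Therefore $\sqrt{q_i}\,d_i(l_1)\le\rho+e_i\le e_1+e_i$. By (6) and Jensen's inequality,

$$1\ge R^2\sum_{i\ne1}\frac{q_i}{(e_1+e_i)^2}\ge\frac{R^2S}{\big(e_1+\sum_{i\ne1}q_ie_i/S\big)^2}.$$

By the Cauchy–Schwarz inequality and $\sum_{i\neq 1} q_i^2\le\eta S$, the last denominator is less than $(1+\eta/S)R^2$. Thus $1>S^2/(S+\eta)\ge S-\eta\ge1$, a contradiction.

So system 1 is full, and $|y_1-\mu_1|<R$. Applying (1) with only system 1 moved shows that $y_1$ is feasible. Hence $L<h_1+R$. ∎

**Lemma 5.** *The returned answer is correct.*

*Proof.* At stopping, any leader $b$ is full. If $a(\mu)=0$, a leader would have $e_b\ge\Delta_b>R$ by (4), so there is none.

Let $a(\mu)=1$. If $L\le l_1$, then $y_b\in K_{l_1}$. A leader $b\ne1$ would then have $e_b\ge d_b(l_1)\ge R$ by (6), which is impossible.

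If $L>l_1$, then $l_1$ is closed, and system 1 is full by Lemma 4. Suppose the answer is wrong. In $\mu$, replace the means of system 1 and of the leader, if any, by their estimates. The resulting array lies outside $O_1$. The replaced systems are full, so (1) gives $\sum_ie_i^2\ge2z^*(\mu)$. This contradicts $\mathcal G$. ∎

We turn to the budget, with $a(\mu)=1$. Let $W=\{i:h_i>h_1\}$, so that $|W|=r-|\mathcal S_b|-1$. For $x\ge0$, put $D_i(x)=d_i(h_1-x)$. Let $Z^\circ(x)$ be the trimmed sum of $D_i(x)^{-2}$ over $i\in W$.

**Lemma 6.** *Let $|W|\ge4$. Whenever Step 1 or Step 2 samples a system $i\in W$,*

$$t_i\le\tau_i:=\sup_{x\ge0}\frac{\big(Z^\circ(x)^{-1/2}+3R\big)^2}{D_i(x)^2}.$$

*Proof.* In Step 2, either $L\le l_1$ or $l_1$ is closed. By (6) and Lemma 4, $L\le h_1+R$ in both cases. Since $y_i\in K_L$, we get $\Delta_i\le|y_i-\mu_i|+R$. So $\sqrt{t_i}\,D_i(0)\le2R$.

In Step 1, let $l$ be the level used and $\rho=\rho(l)$. Either $l\le l_1$ or $l_1$ is closed, so again $l\le h_1+R$. Put $x=\max(h_1-l,0)$. Then $d_b(l)\le D_b(x)\le d_b(l)+R$ for all $b$, and

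$$\sqrt{t_i}\,D_i(x)\le\rho+2R .$$

It suffices to show that $\rho\le Z^\circ(x)^{-1/2}+R$, and we may assume $\rho>R$.

The level is open, so $\rho^2\hat Z(l)<1$. Every system $b$ retained in $\hat Z(l)$ thus has $\hat d_b(l)>\rho$. It follows that $\sqrt{t_b}\,\hat d_b(l)\ge\rho$, whether or not $b$ is full. Hence

$$D_b(x)\ge\hat d_b(l)-R/\sqrt{t_b}\ge(1-R/\rho)\,\hat d_b(l).$$

All but at most two members of $W$ are retained. Therefore $Z^\circ(x)\le(1-R/\rho)^{-2}\hat Z(l)<(\rho-R)^{-2}$. ∎

The main term in $\sum_i\tau_i$ resembles the sum of Shtarkov (1987): it adds the coordinatewise suprema of a family of allocations. The ordering of the distances $D_i(x)$ can change with $x$, so we bound it by integration instead of by ranking the systems.

**Lemma 7.** *Let $|W|\ge4$, and obtain $W'$ from $W$ by setting aside two systems with the smallest $\Delta_i$. Then $\sum_{i\in W'}\tau_i\le\log|W|+38.2$.*

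*Proof.* Write $p_i=D_i^{-2}$ and $f_i=x^2p_i$, and let $Z=\sum_{i\in W'}p_i$ and $\Phi=x^2Z$. For $i\in W$,

$$D_i(x)^2=x^2+2(h_i-h_1)x+\Delta_i^2,\qquad0<h_i-h_1\le\Delta_i .$$

Thus $p_i$ decreases to $0$, $f_i$ increases from $0$ to $1$, and

$$x^2+\Delta_i^2\le D_i(x)^2\le(x+\Delta_i)^2\le2(x^2+\Delta_i^2).$$

In particular, $p_b\ge p_i/2$ when $b$ is set aside and $i\in W'$. Each member of $W'$ deleted in forming $Z^\circ$ can be matched with a distinct set-aside system that is retained. This gives

$$Z^\circ\ge Z/2,\qquad x^2Z^\circ\ge\psi(\Phi),\quad\text{where }\psi(\phi)=\max(\phi/2,\ \phi-1).$$

We bound the three terms obtained by expanding the square in $\tau_i$.

For the first term, choose $x_1$ with $\Phi(x_1)=1/4$. For $i\in W'$, we have $x_1\le D_i(x_1)/2$, and so $\Delta_i\ge D_i(x_1)/2$. For $x\le x_1$,

$$\frac{p_i(x)}{Z^\circ(x)}\le\frac{2p_i(0)}{Z(x_1)}\le\frac{8p_i(x_1)}{Z(x_1)}.$$

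For $x\ge x_1$, monotonicity of $f_i$ and $\psi(\Phi)$ gives

$$\frac{p_i(x)}{Z^\circ(x)}\le\frac{f_i(x)}{\psi(\Phi(x))}\le\frac{2p_i(x_1)}{Z(x_1)}+\int_{x_1}^\infty\frac{df_i}{\psi(\Phi)}.$$

Summing over $W'$,

$$\sum_i\sup_x\frac{p_i}{Z^\circ}\le8+\int_{1/4}^{|W'|}\frac{d\phi}{\psi(\phi)}\le8+2\log8+\log|W| .$$

For the cross term, $Z$ is decreasing, so $p_i(x)/\sqrt{Z(x)}\le\int_0^\infty Z^{-1/2}(-dp_i)$. By (4), $R^2Z(0)\le1$. Hence

$$\sum_i\sup_x\frac{6Rp_i}{\sqrt{Z^\circ}}\le12\sqrt2\,R\sqrt{Z(0)}\le12\sqrt2 .$$

The last term contributes at most $9R^2Z(0)\le9$. Finally, $17+2\log8+12\sqrt2<38.2$. ∎

**Theorem 2.** *Under Assumption 3, Procedure 2 has rate at least $z^*(\mu)$ at every $\mu\in\mathcal P$. If $\mu\in\mathcal P_k$ with $k<r$, then also*

$$P_\mu\big\{N>(k+\log(r-k)+42)\,m\big\}\le e^{-mz^*(\mu)+o(m)}.$$

*Proof.* Work on $\mathcal G$ with $m$ large. The answer is correct by Lemma 5.

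Since $k+\log(r-k)$ is nondecreasing for $k\le r-1$, we may take $k=|\mathcal S_b|$. If $|W|\le3$, then $N\le rm\le(k+4)m$. Otherwise, the $k+3$ systems outside $W'$ use at most $m$ replicates each. By Lemma 6, each $i\in W'$ uses at most $m\tau_i+1$. Lemma 7 then gives $N\le(k+\log(r-k)+41.2)m+r$.

Apply (5), and let $R^2$ increase to $2z^*(\mu)$. ∎

### 4.3 The Price of a Fixed Budget

Combining the last two subsections gives the price.

**Theorem 3.** *Under Assumptions 1 and 2, $k\le\Pi_k\le r$ for $0\le k\le r$. In particular, $\Pi_r=r$, and equal allocation attains it. Under Assumption 3, for $0\le k<r$ and any number of constraints,*

$$k+\log(r-k)-3\ \le\ \Pi_k\ \le\ k+\log(r-k)+42 .$$

*The same bounds hold for $\sup_{\mu\in\mathcal P_k}\kappa(\mu)$.*

*Proof.* By (2), equal allocation has rate at least $z^*/r$. Under Assumption 3, run Procedure 2 with $m=\lfloor n/(k+\log(r-k)+42)\rfloor$, and answer arbitrarily if it needs more than $n$ replicates. Theorem 2 gives the upper bound.

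Conversely, suppose a fixed-budget procedure has rate at least $z^*/C$ on $\mathcal P_k$. Take $\lambda$ from Lemma 3 and a subsequential limit $t$ of $(E_\lambda N_i/n)_i$. Then $\sum_it_i\le1$, and Lemma 1 gives $Ct_i\ge\omega_i$. Summing over $i$ and letting $A\to\infty$ yields $C\ge k$. Under Assumption 3, with $j=r-k\ge1$, it yields

$$C\ge k+\sum_{v=1}^{j-1}\frac1{(1+\sqrt v)^2}\ge k+\int_1^j\frac{dv}{(1+\sqrt v)^2}\ge k+\log j-2\log2-1 .$$

Finally, every $t$ feasible for $\kappa(\lambda)$ has $t_i\ge\omega_i$, which gives the same lower bounds for $\sup\kappa$. The upper bounds follow from $\kappa\le r$, Theorem 2, the bound $N\le rm$, and the converse in Theorem 1. ∎

Thus, in the normal model, each better infeasible system costs one unit of budget in the worst case, while all remaining systems together cost only a logarithm. The instances in Lemma 3 have at least $r-k$ feasible systems. For $k\le r-2$, the bounds on $\Pi_k$ therefore persist if two feasible systems are required, as in Hunter and Pasupathy (2010).

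The upper bound uses $k$ only to choose $m$. Without a bound on $k$, some further loss is necessary.

**Corollary 1.** *(a) Under Assumptions 1 and 2, suppose a fixed-budget procedure has rate at least $c_kz^*$ whenever $|\mathcal S_b|=k$, where $c_0,\dots,c_r>0$. Then $\sum_{k=0}^{r-1}c_k\le1$.*

*(b) Under Assumption 3, let $B=\log r+42$ and $J_k=\lceil\log_2(1+k/B)\rceil$. A single fixed-budget procedure achieves, for all $k$ at once,*

$$1/c_k\le2(k+B)(J_k+1)(J_k+2).$$

*Proof.* (a) Use Lemma 3 with $k=r$. Lemma 1 gives $t_i\ge c_{r-i}\omega_i$. Sum over $i$ and let $A\to\infty$.

(b) For $J=0,\dots,J_r$, run Procedure 2 afresh with budget $n_J=n/((J+1)(J+2))$ and parameter $m_J=\lfloor n_J/(2^JB)\rfloor$. The budgets sum to at most $n$. Return the answer of the first run that stops within its budget. The last run always does, because $2^{J_r}B\ge r$.

If $|\mathcal S_b|=k$, a false selection requires that run $J_k$ overruns or that a run $J\le J_k$ answers wrongly. We have $2^{J_k}B\ge k+B$, and $m_J$ is nonincreasing in $J$. By Theorem 2, the probability is at most $e^{-m_{J_k}z^*+o(n)}$. Now use $2^{J_k}B\le2(k+B)$. ∎

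Since $\sum_{k<r}1/(k+\log r)$ is unbounded in $r$, part (a) shows that no procedure has loss $O(k+\log r)$ for all $k$ simultaneously.

## 5 CONCLUDING REMARKS

For known exponential families, the optimal static rate in constrained selection can be attained without knowing the means, and (3) gives the exact asymptotic cost in expected budget on each instance. Under a hard budget, no procedure improves the worst-case guarantee of equal allocation over all instances. For normal output with common known variances, a bound $k$ on the number of better infeasible systems reduces the price from $r$ to $k+\log(r-k)+O(1)$.

We have not optimized the constant 42, and Theorem 3 improves on equal allocation only when $r-k$ is at least 46. The exact value of $\Pi_k$ for $k<r$ remains open. So does its dependence on variances that differ across systems, and on correlation between the objective and the constraints.
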